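\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\vt}{\bm{\theta}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vG}{\bm{G}}
\newcommand{\vn}{\bm{n}}
\newcommand{\vb}{\bm{b}}

\title{Freeze the Gradient, Keep the Noise:\\ A Short Convergence Proof for FedCOG}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In federated learning (FL), the laborious part of a convergence proof is usually a lemma on the mean-square drift of the local models. The main theorem of Ye et al.\ on \texttt{FedCOG} is proved this way, through five nested estimates. In this paper, we prove the theorem without such a lemma. The proof has two components: 1) a \emph{frozen path}, which keeps a client's initial gradient for the whole round but receives the same noise as the client, and 2) a deterministic comparison, which bounds the gap between the client and this path by the triangle inequality. The second moment of the frozen path is explicit, so no recursion between second moments has to be solved. We obtain the full theorem under the original assumptions, with a wider range of learning rates and with the constant of the heterogeneity term lowered from $6$ to $2$.
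\end{abstract}

\section{Introduction}

In federated learning (FL), clients take several stochastic gradient steps on their own data, and a server then averages their models~\cite{fedavg}. FedCOG, due to Ye et al.~\cite{fedcog}, adds to each local loss a distillation term on data that is regenerated in every round. Their main theorem~\cite[Theorem 5.6]{fedcog} bounds the expected squared gradient norm of the global objective for smooth, non-convex and heterogeneous losses.

The obstacle in proving it is a feedback loop: the distance travelled by a local model depends on its gradients, and the change in those gradients depends on the distance travelled. Existing proofs usually square the distance and take expectations first, so that $r$ steps of noise contribute $r\sigma^2$ instead of $r^2\sigma^2$. The loop must then be closed between \emph{second moments}. This requires splitting correlated terms and tracking the constants that the splits create.

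In this paper, we remove the noise from the loop before squaring anything. Our core idea is to run, next to each client, a path that has the \emph{same noise} but \emph{never updates its gradient}. 1) The noise cancels from the difference of the two paths, so the triangle inequality controls their gap for every realization. 2) The new path is a straight line plus a sum of orthogonal noise vectors, so its second moment can be read off. One application of the usual descent inequality then finishes the proof.

Our contributions are the following:
\begin{itemize}
\item We give a complete proof of the FedCOG theorem in which a one-line deterministic recursion replaces the mean-square drift analysis.
\item The same proof gives a slightly stronger statement: $2\beta^2+1$ becomes $\beta^2$ in the learning-rate condition, and the heterogeneity term is divided by three.
\end{itemize}

\section{Related Work}

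\textbf{Client Drift in Federated Learning.} It is standard to view a round of FL as a biased mini-batch step; see the account in~\cite{unreasonable}. The bias is normally controlled through the mean-square drift, in one of two ways. \textbf{1) Absorption} bounds the total drift by a multiple of itself plus other terms, and then rearranges~\cite{khaled,fednova,lilyu}. Ye et al.\ follow the version in FedNova~\cite{fednova}. The shortest version we know was given for random reshuffling by Mishchenko et al.~\cite{rr}, who split the displacement into gradients at the starting point and a remainder. \textbf{2) Mean-square recursion} advances one local step at a time, using Young's inequality with a parameter of order $1/\tau$ for $\tau$ local steps~\cite{scaffold,fedopt}. Analyses of the averaged local iterate need a similar estimate~\cite{yu}, and mean-square drift lemmas remain in use in recent work~\cite[Lemma D.10]{morishita}, \cite[Lemma 6]{abc}.

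Our decomposition is closest to that of~\cite{rr}. The difference is that we solve for the remainder before squaring, which removes both the splitting of the square and the absorption.

\textbf{Comparison of Trajectories.} Bounding the gap between two trajectories by Gr\"onwall's argument is classical. It gives the error bound for Euler's method, and it is used with partial sums of the noise in stochastic approximation~\cite[Chapter 2]{borkar}; see also the time-window analysis in~\cite{window}. In FL, Wang et al.~\cite{adaptive} use it to compare deterministic local descent with centralized descent, and~\cite{unreasonable} compares local SGD with noiseless local descent. We borrow this technique. What we add is the observation that the frozen path, used as the reference, yields the whole stochastic theorem with its constants.

\textbf{Changing Objectives.} Ye et al.\ handle regenerated data by noting that the distillation loss is nonnegative and vanishes at the teacher~\cite[Lemma 5.5]{fedcog}. We use the same two facts, in the form familiar from majorization-minimization~\cite{mairal}. Our descent step at the server is the standard one~\cite{fednova,fedcog}.

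\section{Problem Formulation}

There are $K$ clients with weights $p_k\ge0$ that sum to one. Client $k$ has a task loss $F_k$, and $F=\sum_kp_kF_k$. At the start of round $t$, inputs are generated and labeled with the predictions of the global model $\vt^{(t)}$. We write $\D^{(t)}$ for this labeled data. It may be shared by all clients, as in the analysis of~\cite{fedcog}, or consist of one set per client. The local and global objectives are
\[
\Phi_k(\vt;\D^{(t)})=F_k(\vt)+Q_k(\vt;\D^{(t)}),\qquad \Phi(\vt;\D^{(t)})=\sum_{k=1}^Kp_k\Phi_k(\vt;\D^{(t)}),
\]
where $Q_k$ is a nonnegative multiple of the average KL divergence between the predictions of $\vt^{(t)}$ and those of $\vt$. A KL divergence is nonnegative and is zero when its arguments agree. Hence, for every $t\ge0$,
\begin{equation}\label{eq:touch}
F(\vt)\le\Phi(\vt;\D^{(t)})\quad\text{for all }\vt,\qquad\text{with equality at }\vt=\vt^{(t)}.
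\end{equation}
Starting from a fixed $\vt^{(0)}$, each round consists of $\tau\ge1$ local steps with learning rate $\eta>0$, followed by averaging:
\begin{equation}\label{eq:alg}
\vt_k^{(t,0)}=\vt^{(t)},\qquad
\vt_k^{(t,r+1)}=\vt_k^{(t,r)}-\eta\,g_k(\vt_k^{(t,r)}|\xi_k^{(t,r)}),\qquad
\vt^{(t+1)}=\sum_{k=1}^Kp_k\vt_k^{(t,\tau)}.
\end{equation}
Here $g_k$ is a stochastic gradient of $\Phi_k(\cdot;\D^{(t)})$. As in~\cite{fedcog}, the mini-batches $\xi_k^{(t,r)}$ are drawn afresh at each step, independently across clients.

\section{Methodology}\label{sec:method}

The argument takes place within one round. We fix $t$, suppress $\D^{(t)}$, and write $\vt=\vt^{(t)}$, $\vt_k^r=\vt_k^{(t,r)}$ and $\gamma=\tau\eta$. The sum $\sum_{k,r}$ runs over $1\le k\le K$ and $0\le r<\tau$.

\subsection{Frozen Paths at the Clients}

Denote the initial gradients and the noise by
\[
\vG_k=\nabla\Phi_k(\vt),\qquad \vG=\nabla\Phi(\vt),\qquad \vn_k^r=g_k(\vt_k^r|\xi_k^r)-\nabla\Phi_k(\vt_k^r).
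\]
The \emph{frozen path} of client $k$ is
\begin{equation}\label{eq:frozen}
\vy_k^r=\vt-\eta\sum_{s<r}(\vG_k+\vn_k^s),\qquad 0\le r\le\tau.
\end{equation}
It is built from the noise of the actual run and is used only in the analysis.

\subsection{Aggregation at the Server}

The frozen endpoints average to an unbiased stochastic gradient step of size $\gamma$. The actual update differs from this step by the average gap between the paths:
\begin{equation}\label{eq:update}
\vt^{(t+1)}=\vt-\gamma(\vG+\vn+\vb),\qquad
\vn:=\sum_{k,r}\frac{p_k}{\tau}\vn_k^r,\qquad
\vb:=\frac1\gamma\sum_kp_k(\vy_k^\tau-\vt_k^\tau).
\end{equation}
It therefore suffices to bound $\vb$ by the frozen paths and to apply smoothness to this single step.

\subsection{Discussions}

\textbf{Choice of the reference path.} Both features of~\eqref{eq:frozen} matter. If the reference path had no noise, the triangle inequality would add up the norms of the noise vectors and lose a factor of order $\tau$ in the variance. If it updated its gradient, its own displacement would need a second recursion.

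\textbf{Steps that disappear.} To bound the bias, the proof in~\cite{fedcog} estimates the gradient deviation by the drift, the drift by the local gradient norms, and those norms by the drift again (its terms $T_3,T_4,T_5$). This takes three applications of Jensen's inequality, two of Young's inequality, and an absorption whose denominator is carried through the remaining calculation. The shorter route of~\cite{rr} still needs Young's inequality, a Cauchy--Schwarz step inside the drift, and an absorption. The recursions of~\cite{scaffold,fedopt} avoid absorption, but need a tuned Young inequality and a further split of the gradient before they can be unrolled. Here the bias is bounded by unrolling one triangle inequality and applying Jensen's inequality once. We never estimate a moment of the actual drift $\vt_k^r-\vt$ or of the local gradients $\nabla\Phi_k(\vt_k^r)$.

\section{Theoretical Convergence Analysis}

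We work under the four assumptions of~\cite{fedcog}, which hold for every model $\vt$ and every generated dataset $\D$.

\begin{assumption}[Smoothness]\label{a:smooth}
For every $k$, the gradient $\nabla\Phi_k(\cdot;\D)$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}[Lower Bound]\label{a:lower}
For every $k$, $\Phi_k(\vt;\D)\ge\Phi_{inf}$.
\end{assumption}

\begin{assumption}[Gradient Noise]\label{a:noise}
For every $k$, the vector $g_k(\vt|\xi)-\nabla\Phi_k(\vt;\D)$ has mean zero and expected squared norm at most $\sigma^2$.
\end{assumption}

\begin{assumption}[Dissimilarity]\label{a:diss}
For some constants $\beta^2\ge1$ and $\kappa^2\ge0$,
$\sum_kp_k\|\nabla\Phi_k(\vt;\D)\|^2\le\beta^2\|\nabla\Phi(\vt;\D)\|^2+\kappa^2$.
\end{assumption}

The only lemma we need is deterministic.

\begin{lemma}[Gap to the Frozen Path]\label{lem:gap}
Under Assumption~\ref{a:smooth}, if $\tau\eta L\le\frac12$, then for every realization of the noise,
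\[
\|\vt_k^\tau-\vy_k^\tau\|\le\sqrt3\,\eta L\sum_{r<\tau}\|\vy_k^r-\vt\|.
\]
\end{lemma}

\begin{theorem}[Optimization bound]\label{thm:main}
Let Assumptions~\ref{a:smooth}--\ref{a:diss} hold, and let
$\eta L\le\min\big\{\frac1{2\tau},\frac1{\sqrt{2\tau(\tau-1)\beta^2}}\big\}$,
where the second entry is $+\infty$ if $\tau=1$. Then for every $T\ge1$,
\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla\Phi(\vt^{(t)};\D^{(t)})\|^2
\le\frac{4[\Phi(\vt^{(0)};\D^{(0)})-\Phi_{inf}]}{\tau\eta T}+4\eta L\sigma^2\sum_{k=1}^Kp_k^2+R,
\]
where $R=3(\tau-1)\eta^2\sigma^2L^2+2\tau(\tau-1)\eta^2L^2\kappa^2$.
\end{theorem}

Theorem~\ref{thm:main} contains~\cite[Theorem 5.6]{fedcog}. That theorem has the more restrictive $2\beta^2+1$ in place of $\beta^2$, has $6$ in place of $2$ in the $\kappa^2$ term, and bounds the minimum over $t$, which is at most the average. The proofs are in Appendix~\ref{app}. The usual choice of learning rate gives the following rate.

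\begin{corollary}[Convergence rate]\label{cor:rate}
Under the same assumptions, if $T\ge L^2\max\{4\tau,\,2(\tau-1)\beta^2\}$ and $\eta=1/\sqrt{\tau T}$, then
\begin{align*}
\min_{0\le t<T}\E\|\nabla\Phi(\vt^{(t)};\D^{(t)})\|^2
\le{}&\frac{4[\Phi(\vt^{(0)};\D^{(0)})-\Phi_{inf}]+4L\sigma^2\sum_kp_k^2}{\sqrt{\tau T}}\\
&+\frac{3(\tau-1)\sigma^2L^2}{\tau T}+\frac{2(\tau-1)L^2\kappa^2}{T}.
\end{align*}
\end{corollary}

\section{Conclusion and Future Works}

We have proved the convergence theorem for FedCOG, with better constants, by comparing each client with a path that shares its noise and freezes its gradient. Taking $Q_k=0$ gives the same result for FedAvg. Since Lemma~\ref{lem:gap} assumes nothing about the noise, it may also be useful for high-probability bounds and for dependent mini-batches, which we have not pursued.

\begin{thebibliography}{99}\small

\bibitem{borkar} V.~S. Borkar. \emph{Stochastic Approximation: A Dynamical Systems Viewpoint}. Cambridge University Press, 2008.

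\bibitem{scaffold} S.~P. Karimireddy, S.~Kale, M.~Mohri, S.~J. Reddi, S.~U. Stich, and A.~T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. In \emph{ICML}, 2020. arXiv:1910.06378.

\bibitem{khaled} A.~Khaled, K.~Mishchenko, and P.~Richt\'arik. Tighter theory for local SGD on identical and heterogeneous data. In \emph{AISTATS}, 2020. arXiv:1909.04746.

\bibitem{lilyu} Y.~Li and X.~Lyu. Convergence analysis of sequential federated learning on heterogeneous data. In \emph{NeurIPS}, 2023. arXiv:2311.03154.

\bibitem{mairal} J.~Mairal. Optimization with first-order surrogate functions. In \emph{ICML}, 2013.

\bibitem{fedavg} B.~McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera y Arcas. Communication-efficient learning of deep networks from decentralized data. In \emph{AISTATS}, 2017.

\bibitem{rr} K.~Mishchenko, A.~Khaled, and P.~Richt\'arik. Random reshuffling: Simple analysis with vast improvements. In \emph{NeurIPS}, 2020.

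\bibitem{morishita} G.~Morishita. Who trains matters: Federated learning under enrollment and participation selection biases. arXiv:2604.26604, 2026.

\bibitem{window} J.~Qiu, B.~Ma, and A.~Milzarek. Convergence of SGD with momentum in the nonconvex case: A time window-based analysis. arXiv:2405.16954, 2024.

\bibitem{fedopt} S.~J. Reddi, Z.~Charles, M.~Zaheer, Z.~Garrett, K.~Rush, J.~Kone\v{c}n\'y, S.~Kumar, and H.~B. McMahan. Adaptive federated optimization. In \emph{ICLR}, 2021.

\bibitem{unreasonable} J.~Wang, R.~Das, G.~Joshi, S.~Kale, Z.~Xu, and T.~Zhang. On the unreasonable effectiveness of federated averaging with heterogeneous data. arXiv:2206.04723, 2022.

\bibitem{fednova} J.~Wang, Q.~Liu, H.~Liang, G.~Joshi, and H.~V. Poor. Tackling the objective inconsistency problem in heterogeneous federated optimization. In \emph{NeurIPS}, 2020. arXiv:2007.07481.

\bibitem{adaptive} S.~Wang, T.~Tuor, T.~Salonidis, K.~K. Leung, C.~Makaya, T.~He, and K.~Chan. Adaptive federated learning in resource constrained edge computing systems. \emph{IEEE Journal on Selected Areas in Communications}, 2019. arXiv:1804.05271.

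\bibitem{abc} Z.~Wang, K.~Huang, K.~H. Johansson, and S.~Pu. On federated averaging with partial participation under a general variance condition. arXiv:2611.14239, 2026.

\bibitem{fedcog} R.~Ye, Y.~Du, Z.~Ni, S.~Chen, and Y.~Wang. Fake it till make it: Federated learning with consensus-oriented generation. In \emph{ICLR}, 2024. arXiv:2312.05966.

\bibitem{yu} H.~Yu, R.~Jin, and S.~Yang. On the linear speedup analysis of communication efficient momentum SGD for distributed non-convex optimization. In \emph{ICML}, 2019. arXiv:1905.03817.

\end{thebibliography}

\appendix
\section{Appendix}\label{app}

\subsection{Preliminaries}

We keep the notation of Section~\ref{sec:method}. Let $\E_t$ denote expectation given everything that precedes the first local step of round $t$, including $\D^{(t)}$. By Assumption~\ref{a:noise}, each $\vn_k^r$ has mean zero given all earlier steps, and within a step the clients sample independently. Distinct noise vectors are therefore orthogonal under $\E_t$, and the definitions~\eqref{eq:frozen} and~\eqref{eq:update} give
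\begin{equation}\label{eq:moments}
\E_t\|\vy_k^r-\vt\|^2\le\eta^2\big(r^2\|\vG_k\|^2+r\sigma^2\big),\qquad
\E_t\vn=\bm 0,\qquad
\E_t\|\vn\|^2\le\frac{\sigma^2}{\tau}\sum_kp_k^2.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:gap}}

Let $d_r=\|\vt_k^r-\vy_k^r\|$, so that $d_0=0$. At step $r$, the increments of the two paths differ by $\eta(\nabla\Phi_k(\vt_k^r)-\vG_k)$, because the noise cancels. Hence
\[
d_{r+1}\le d_r+\eta L\|\vt_k^r-\vt\|\le(1+\eta L)\,d_r+\eta L\|\vy_k^r-\vt\|.
\]
On unrolling, each term $\eta L\|\vy_k^r-\vt\|$ is multiplied by at most $(1+\eta L)^\tau\le e^{1/2}<\sqrt3$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

\textbf{Bounding $\vb$ in~\eqref{eq:update}.} Lemma~\ref{lem:gap} gives $\|\vb\|\le\sqrt3\,L\sum_{k,r}\frac{p_k}{\tau}\|\vy_k^r-\vt\|$, and the weights $p_k/\tau$ sum to one. Thus
\begin{align}
2\,\E_t\|\vb\|^2
&\le6\eta^2L^2\sum_{k,r}\frac{p_k}{\tau}\big(r^2\|\vG_k\|^2+r\sigma^2\big)\label{eq:b1}\\
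&\le(\tau-1)\eta^2L^2\big[2\tau(\beta^2\|\vG\|^2+\kappa^2)+3\sigma^2\big]\label{eq:b2}\\
&\le\|\vG\|^2+R,\label{eq:b3}
\end{align}
where \eqref{eq:b1} is Jensen's inequality followed by~\eqref{eq:moments}; \eqref{eq:b2} uses Assumption~\ref{a:diss} together with $\frac1\tau\sum_{r<\tau}r^2\le\frac{\tau(\tau-1)}3$ and $\frac1\tau\sum_{r<\tau}r=\frac{\tau-1}2$; and \eqref{eq:b3} uses $2\tau(\tau-1)\beta^2\eta^2L^2\le1$.

\medskip\noindent
\textbf{Bounding the change in $F$.} For every realization,
\begin{align}
F(\vt^{(t+1)})-F(\vt)
&\le-\gamma\langle\vG,\vG+\vb+\vn\rangle+\tfrac{L\gamma^2}{2}\|\vG+\vb+\vn\|^2\label{eq:d1}\\
&\le-\gamma\langle\vG,\vG+\vb+\vn\rangle+\tfrac\gamma2\|\vG+\vb\|^2+L\gamma^2\|\vn\|^2\label{eq:d2}\\
&=\tfrac\gamma2\big(\|\vb\|^2-\|\vG\|^2\big)-\gamma\langle\vG,\vn\rangle+L\gamma^2\|\vn\|^2,\notag
\end{align}
where \eqref{eq:d1} uses~\eqref{eq:touch} and the quadratic upper bound for the $L$-smooth function $\Phi(\cdot;\D^{(t)})$, and \eqref{eq:d2} uses $\|\bm u+\bm v\|^2\le2\|\bm u\|^2+2\|\bm v\|^2$ and $L\gamma\le\frac12$. Multiplying by $4/\gamma$, applying $\E_t$, and inserting~\eqref{eq:moments} and~\eqref{eq:b3}, we get
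\begin{equation}\label{eq:round}
\|\nabla\Phi(\vt^{(t)};\D^{(t)})\|^2\le\frac{4}{\tau\eta}\Big[F(\vt^{(t)})-\E_tF(\vt^{(t+1)})\Big]+4\eta L\sigma^2\sum_kp_k^2+R.
\end{equation}

\medskip\noindent
\textbf{Averaging over rounds.} By~\eqref{eq:touch} and Assumption~\ref{a:lower}, $F(\vt^{(t)})=\Phi(\vt^{(t)};\D^{(t)})\ge\Phi_{inf}$ for every $t$. In particular, \eqref{eq:round} shows inductively that each $\E F(\vt^{(t)})$ is finite. Take expectations in~\eqref{eq:round} and average over $0\le t<T$. The brackets sum to $F(\vt^{(0)})-\E F(\vt^{(T)})\le\Phi(\vt^{(0)};\D^{(0)})-\Phi_{inf}$, which proves the theorem. \qed

\subsection{Proof of Corollary~\ref{cor:rate}}

For $\eta=1/\sqrt{\tau T}$, the two learning-rate conditions read $T\ge4\tau L^2$ and $T\ge2(\tau-1)\beta^2L^2$. Substitute this $\eta$ into Theorem~\ref{thm:main} and bound the minimum by the average. \qed

\end{document}
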